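# Limits to shrinkage estimation for convex polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal mean is to be estimated under linearly independent inequality constraints, the variance being known. The shrinkage estimator of Amirdjanova and Woodroofe satisfies the constraints and is never worse than the maximum likelihood estimator, even if the constraints are false. This paper determines how far its reduction in mean squared error can be multiplied, in the small noise limit, by any estimator with these two properties. The answer is given by a Hardy inequality with free boundary values on each face of the cone. In monotone regression with strictly increasing means and $\ell\ge3$ shrunken differences, the supremum of the multiplier over all sample sizes and targets is found exactly. It is at most 3 and tends to 2 as $\ell\to\infty$. For the targets that address the spiking problem, the best multiplier is $1+O(\ell^{-1}\log\ell)$. For general cones it is unbounded.

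*Keywords:* Hardy inequality; Lower bounds; Matrix scaling; Misspecification; Monotone regression; Target estimator

## 1. Introduction

Suppose that $y\sim N(\theta,I_n)$ and that $\theta$ is thought to lie in the cone
$$\Omega=\{z\in\mathbb R^n:\langle\gamma_j,z\rangle\ge0,\ j=1,\dots,m\},$$
where the $\gamma_j$ are linearly independent. Write $\tilde\theta=\Pi y$ for the point of $\Omega$ nearest to $y$, and define the *gain* of an estimator $\hat\theta$ by
$$\Delta(\theta)=E_\theta\|\tilde\theta-\theta\|^2-E_\theta\|\hat\theta-\theta\|^2 .$$
Call $\hat\theta$ *safe* if it takes values in $\Omega$ and $\Delta(\theta)\ge0$ for every $\theta\in\mathbb R^n$.

Amirdjanova and Woodroofe (2004), hereafter AW, select $\ell$ of the constraints and form a target $\tilde\theta^\circ$ that meets them with equality. They move $\tilde\theta$ towards it, using the James–Stein constant $(D-2)_+$, where $D$ counts the selected constraints that $\tilde\theta$ satisfies strictly. By their Theorem 1 and Remark 2, a suitably tuned estimator of this form is safe. The question here is how much more a safe estimator can gain. Estimators are compared through the *limiting gain*
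$$\Lambda(\theta)=\liminf_{t\to\infty}t^2\Delta(t\theta).$$
If the variance is $\sigma^2$ and the estimator is rescaled accordingly, this is the lower limit of $\sigma^{-4}$ times the gain as $\sigma\to0$. For the AW estimator it is almost everywhere $(D-2)_+^2/\|\tilde\theta-\tilde\theta^\circ\|^2$, evaluated at $y=\theta$ and read as zero if $D=0$.

The main results concern the largest constant that can replace $(D-2)_+^2$ on the set of means that project to a given face. It is zero when $D=1$ or $2$. When $D\ge3$, the AW constant is best possible if and only if an orthogonality condition holds. Where the condition fails, there is a safe estimator with a larger constant.

In monotone regression, let $\kappa$ be the best constant for strictly increasing means when $\ell\ge3$ of the differences $\tilde\theta_{j+1}-\tilde\theta_j$ are shrunk. Then $\kappa>(\ell-2)^2$ unless all the differences are shrunk, and
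$$\sup\kappa=K_\ell:=\frac{\ell}{E(\xi_1^2+\cdots+\xi_\ell^2)^{-1}}.\tag{1}$$
Here the supremum is over $n$ and the choice of differences, and the $\xi_j$ are independent standard exponential variables. The ratio $K_\ell/(\ell-2)^2$ is at most 3 and tends to 2. If the shrunken differences are at the ends of the sequence, as in the spiking problem, then $\kappa/(\ell-2)^2\to1$ as $\ell\to\infty$, uniformly in $n$.

Section 2 describes the geometry and the AW estimator. Section 3 reduces the problem to Hardy inequalities, and Section 4 studies their constants.

Other sufficient conditions for improving on $\tilde\theta$ are due to Sengupta and Sen (1991) and Ouassou and Strawderman (2002); Brandwein and Strawderman (2012) give a review. Tsukuma and Kubokawa (2008) treat the uniform prior Bayes estimator instead. The use of Dirichlet integrals to bound risk differences goes back to Brown (1971). The closest precedent for Section 3 is the second order theory of Levit (1980, 1985) and Bickel (1981). There the benchmark is the unrestricted estimator, and the test functions vanish on the boundary of the parameter space. They also vanish there in the Hardy inequalities for cones of Devyver et al. (2017). For safe estimators the boundary values are free, and every face contributes its own inequality.

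## 2. Preliminaries

Let $L=\{\gamma_1,\dots,\gamma_m\}^\perp$, and let $\delta_1,\dots,\delta_m$ be the basis of $L^\perp$ dual to $\gamma_1,\dots,\gamma_m$. For $a\subseteq\{1,\dots,m\}$, put
$$F_a=L+\Big\{\sum_{j\in a}c_j\delta_j:c_j>0\Big\},\qquad N_a=\Big\{-\sum_{j\notin a}c_j\gamma_j:c_j>0\Big\},\qquad B_a=F_a+N_a .$$
Let $L_a$ be the span of the face $F_a$, and $P_a$ the orthogonal projection onto $L_a$. Then $F_a$ is open in $L_a$, $N_a$ is open in $L_a^\perp$, and $\Pi(x+\nu)=x$ for $x\in F_a$ and $\nu\in N_a$. The $B_a$ are disjoint open cones that cover $\mathbb R^n$ up to a null set (Meyer and Woodroofe, 2000).

Integrals, gradients and divergences on $F_a$ are taken within $L_a$. Lebesgue measure on a zero-dimensional space is a unit mass. A field $h:\bar F_a\to L_a$ is *tangent* if $\langle\gamma_j,h(x)\rangle=0$ whenever $\langle\gamma_j,x\rangle=0$. The first lemma is a form of the identity of Stein (1981).

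**Lemma 1.** *Suppose that $\hat\theta=\tilde\theta+h_a(\tilde\theta)$ on each $B_a$, where the $h_a$ are bounded, Lipschitz and tangent. Then, for all $\theta\in\mathbb R^n$,*
$$\Delta(\theta)=\sum_aE_\theta\big[1_{B_a}(y)\,(-2\operatorname{div}h_a-\|h_a\|^2)(P_ay)\big].$$

**Proof.** At $y=x+\nu\in B_a$, the difference in loss is $-2\langle x-P_a\theta,h_a(x)\rangle-\|h_a(x)\|^2$. The density of $y$ is a normal density in $x$, centered at $P_a\theta$, times a function of $\nu$. Integrate by parts over $F_a$. The boundary term vanishes because $h_a$ is tangent. □

Let $T\subseteq\{1,\dots,m\}$ be the set of selected constraints, so that $|T|=\ell$, and define
$$Qx=\sum_{j\in T}\langle\gamma_j,x\rangle\delta_j,\qquad q(x)=\|Qx\|,\qquad s=s(a)=|a\cap T| .$$
The target is $\tilde\theta^\circ=\tilde\theta-Q\tilde\theta$, and $D=s$ on $B_a$. The map $Q$ is a projection, generally an oblique one. On $F_a$ the field $Qx$ is tangent, has divergence $s$, and satisfies $\langle\nabla q^2,Qx\rangle=2q^2$. So, for $s\ge1$,
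$$\operatorname{div}(Qx/q^2)=(s-2)/q^2.\tag{2}$$

The AW estimator involves a tuning function $g$. Take $g(w)=\min\{1,w/\ell\}$, whose limiting value maximizes the factor $g(2-g)$ in their risk bound. The estimator then has the form in Lemma 1, with
$$h_a(x)=-\frac{(s-2)_+}{\max\{\ell,q^2\}}\,Qx,$$
and it takes values in $\Omega$. The function $-2\operatorname{div}h_a-\|h_a\|^2$ is bounded and non-negative, and by (2) it equals $(s-2)_+^2/q^2$ where $q^2>\ell$. Thus the estimator is safe and, for $s\ge1$,
$$\Lambda(x+\nu)=\frac{(s-2)_+^2}{q(x)^2},\qquad x\in F_a,\ \nu\in N_a.\tag{3}$$

**Example** (*Monotone regression*). Here $m=n-1$ and $\langle\gamma_j,z\rangle=z_{j+1}-z_j$. The $i$th coordinate of $\delta_j$ is $j/n-1\{i\le j\}$. For $i\le j$, the inner products and squared cosines of the dual basis are
$$G_{ij}=\langle\delta_i,\delta_j\rangle=\frac{i(n-j)}n,\qquad \rho_{ij}^2=\frac{G_{ij}^2}{G_{ii}G_{jj}}=\frac{i(n-j)}{j(n-i)}.\tag{4}$$
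Call $T$ an *end set* if it is the union of an initial and a final segment of $\{1,\dots,n-1\}$, either of which may be empty. The corresponding targets are flat at the ends of the sequence, where spiking occurs.

## 3. The attainable gains

The lower bound on risk comes from a Bayes calculation. In the limit, an estimator confined to $\Omega$ can exploit only the part of the prior's gradient that is parallel to the current face.

**Lemma 2.** *If $\hat\theta$ takes values in $\Omega$, and $U:\mathbb R^n\to\mathbb R$ is Lipschitz with compact support, then*
$$\limsup_{t\to\infty}\int t^2\Delta(tz)U(z)^2\,dz\le4\sum_b\int_{B_b}\|P_b\nabla U\|^2 .$$

**Proof.** If the posterior mean of $\theta$ is $y+v$, then the posterior expected difference in loss is at most
$$\Psi(y,v)=\|y+v-\Pi y\|^2-\|y+v-\Pi(y+v)\|^2 .$$
Put $d=\Pi(y+v)-\Pi y$. Since $\langle y-\Pi y,d\rangle\le0$,
$$0\le\Psi(y,v)\le2\langle d,v\rangle-\|d\|^2\le\|v\|^2 .$$
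If $y$ and $y+v$ both lie in $B_b$, then $d=P_bv$, and so $\Psi(y,v)\le\|P_bv\|^2$.

Assume that $\int U^2=1$, and give $\theta/t$ the prior density $U^2$. Let $\phi_t$ be the $N(0,t^{-2}I_n)$ density, and put $p_t=U^2*\phi_t$ and $v_t=\nabla p_t/p_t$. Then $y/t$ has density $p_t$, and the posterior mean given $y=tz$ is $tz+v_t(z)/t$. Therefore
$$\int t^2\Delta(tz)U(z)^2\,dz\le\int f_t,\qquad\text{where } f_t(z)=t^2p_t(z)\Psi(tz,v_t(z)/t).\tag{5}$$
By the Cauchy–Schwarz inequality,
$$0\le f_t\le\|\nabla p_t\|^2/p_t\le4\|\nabla U\|^2*\phi_t=:g_t.\tag{6}$$
Here $g_t\to4\|\nabla U\|^2$ almost everywhere, and $\int g_t=4\int\|\nabla U\|^2$.

Almost everywhere on $\{U=0\}$, the gradient $\nabla U$ vanishes and so $f_t\to0$. At almost every $z\in B_b$ with $U(z)\ne0$, we have $p_t\to U^2$ and $v_t\to2\nabla U/U$. Then $tz+v_t(z)/t\in B_b$ for large $t$, and so $\limsup f_t\le4\|P_b\nabla U\|^2$. Now apply Fatou's Lemma to $g_t-f_t$. □

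For a function $V\ge0$ on $F_a$, consider the inequality
$$\int_{F_a}Vu^2\le4\int_{F_a}\|\nabla u\|^2\qquad\text{for all }u\in C_c^\infty(L_a).\tag{7}$$
The functions $u$ need not vanish on the boundary of $F_a$. Their restrictions are dense in the Sobolev space $H^1(F_a)$, so (7) extends to that space by Fatou's Lemma.

The next lemma turns (7) into an estimator. The passage from a quadratic form inequality to a differential inequality is a known device; see Jaye et al. (2012). It is combined here with an off-center convolution, which keeps the estimator in the cone.

**Lemma 3.** *Suppose that $L_a\ne\{0\}$ and that (7) holds. Then there are a function $\psi\in C_c^\infty(L_a)$ with $\int\psi^2=1$ and a bounded, Lipschitz, tangent field $h$ such that, for all $x\in F_a$, we have $x+h(x)\in F_a$ and*
$$-2\operatorname{div}h(x)-\|h(x)\|^2\ge\bar V(x):=\int_{F_a}V(z)\psi^2(x-z)\,dz.\tag{8}$$

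**Proof.** Write $F=F_a$. Choose $\psi\in C_c^\infty(L_a)$ with $\int\psi^2=1$, and put $M=4\|\nabla\psi\|_2+1$. Translate $\psi$ so that the closed $M$-neighborhood of its support lies in $F$.

Let $0<\varepsilon<1$ and $\varphi(z)=e^{-\|z\|^2}$. By (7),
$$\mathcal E(u,v)=\int_F\big[4\langle\nabla u,\nabla v\rangle+\varepsilon uv-(1-\varepsilon)Vuv\big]$$
is an inner product equivalent to that of $H^1(F)$. So there is a $u\in H^1(F)$ with $\mathcal E(u,v)=\int_F\varphi v$ for all $v\in H^1(F)$. Taking $v=\min\{u,0\}$ shows that $u\ge0$.

Put $\zeta_\varepsilon=2\nabla u/(u+\varepsilon)$. For $x\in L_a$, let $f(z)=\psi^2(x-z)$ and take $v=f/(u+\varepsilon)$. This gives
$$\begin{aligned}\int_F\big[2\langle\zeta_\varepsilon,\nabla f\rangle-\|\zeta_\varepsilon\|^2f\big]&=\int_F\frac{\varphi+(1-\varepsilon)Vu-\varepsilon u}{u+\varepsilon}\,f\\&\ge\int_F\min\{\varphi/\varepsilon,(1-\varepsilon)V\}f-\varepsilon .\end{aligned}\tag{9}$$
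In particular, $X=(\int_F\|\zeta_\varepsilon\|^2f)^{1/2}$ satisfies $X^2\le4X\|\nabla\psi\|_2+1$, so that $X\le M$.

Define $h_\varepsilon(x)=\int_F\zeta_\varepsilon(z)\psi^2(x-z)\,dz$. Then $\|h_\varepsilon(x)\|\le X\le M$, and the first derivatives of $h_\varepsilon$ are bounded by $2M\|\nabla\psi\|_2$. Moreover, $-2\operatorname{div}h_\varepsilon(x)-\|h_\varepsilon(x)\|^2$ is at least the left side of (9).

Since $X\le M$ for every $x$, the $\zeta_\varepsilon$ are bounded in $L^2$ on each bounded subset of $F$. They therefore converge weakly on all such subsets along some sequence $\varepsilon\downarrow0$. Along this sequence, $h_\varepsilon$ and its derivatives converge pointwise to a smooth field $h$ and its derivatives. The bounds persist, and (8) follows from (9) by monotone convergence.

Finally, $h$ vanishes outside $F+\operatorname{supp}\psi$, and every point within distance $M$ of a point of this set lies in $F$. So $h$ vanishes on the boundary of $F$, and $x+h(x)\in F$ for $x\in F$. □

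**Theorem 1.** *For each $a$, let $V_a:F_a\to[0,\infty)$ be continuous, with $V_a(tx)=t^{-2}V_a(x)$ for $t>0$. There is a safe estimator for which*
$$\Lambda(x+\nu)\ge V_a(x)\qquad\text{for all }a,\ x\in F_a,\ \nu\in N_a$$
*if and only if every $V_a$ satisfies (7).*

**Proof.** Suppose that there is such an estimator. Fix $a$, $u\in C_c^\infty(L_a)$ and $\nu_0\in N_a$, and put
$$\chi(\nu)=(1-\|\nu-\nu_0\|/\varepsilon)_+,\qquad U(z)=u(P_a\Pi z)\,\chi(z-\Pi z).$$
If $\varepsilon$ is small and $U(z)\ne0$, then the coefficient of $-\gamma_j$ in $z-\Pi z$ is positive for every $j\notin a$. This forces $\Pi z\in\bar F_a$. So $U$ is Lipschitz with compact support, and it vanishes on $B_b$ unless $b\subseteq a$. For such $b$, we have $U(x+\nu)=u(x)\chi(\nu)$ and $P_b\nabla U=\chi(\nu)P_b\nabla u(x)$ on $B_b$.

Let $J_b=\int_{N_b}\chi^2$. Since $\Delta\ge0$, Fatou's Lemma and Lemma 2 give
$$J_a\int_{F_a}V_au^2\le4\sum_{b\subseteq a}J_b\int_{F_b}\|\nabla u\|^2 .$$
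Here $J_b=O(\varepsilon^{m-|b|})$, while $J_a$ is a positive constant times $\varepsilon^{m-|a|}$ for small $\varepsilon$. Dividing by $J_a$ and letting $\varepsilon\to0$ proves (7).

For the converse, let $h_a$ and $\bar V_a$ be given by Lemma 3. If $L_a=\{0\}$, then $V_a=0$, and we take $h_a=0$ and $\bar V_a=0$. Set $\hat\theta=\tilde\theta+h_a(\tilde\theta)$ on $B_a$, and $\hat\theta=\tilde\theta$ on the remaining null set. This estimator takes values in $\Omega$, and by Lemma 1,
$$\Delta(\theta)\ge\sum_aE_\theta[1_{B_a}(y)\bar V_a(P_ay)]\ge0\qquad\text{for all }\theta\in\mathbb R^n.$$
Let $y=t(x+\nu)+z$, with $x\in F_a$, $\nu\in N_a$ and $z$ fixed. Then $y\in B_a$ for large $t$, and $t^2\bar V_a(P_ay)\to V_a(x)$ by homogeneity and continuity. Fatou's Lemma completes the proof. □

## 4. The best constants

*General cones.* For a face with $s\ge1$, let $\kappa_a$ be the largest $\kappa$ for which $V=\kappa/q^2$ satisfies (7). By Theorem 1, $\kappa_a$ is the largest number such that some safe estimator has
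$$\Lambda(x+\nu)\ge\kappa_a/q(x)^2\qquad\text{throughout }B_a.$$
Moreover, a single safe estimator achieves this on all such faces at once. By (3), $\kappa_a\ge(s-2)_+^2$.

**Theorem 2.** *If $s=1$ or $2$, then $\kappa_a=0$. If $s\ge3$, then $\kappa_a=(s-2)^2$ if and only if*
$$\langle\delta_i,\delta_j\rangle=0\qquad\text{for all }i\in a\cap T,\ j\in a\setminus T.\tag{10}$$

In particular, the AW constant is best possible on every face if $\Omega$ is an orthant or if $\ell=m$.

**Proof.** If $s\le2$ and $u(0)\ne0$, then $\int_{F_a}u^2/q^2=\infty$, so $\kappa_a=0$. Suppose from now on that $s\ge3$.

Under (10), $F_a$ is the orthogonal product of $QF_a$ and $(I-Q)F_a$. Take $u(x)=u_1(q(x))\,u_2(\varepsilon(x-Qx))$ in (7), with $u_1$ and $u_2$ Lipschitz and compactly supported, and let $\varepsilon\to0$. This gives
$$\kappa_a\int_0^\infty u_1(r)^2r^{s-3}\,dr\le4\int_0^\infty u_1'(r)^2r^{s-1}\,dr .$$
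The best constant in this classical Hardy inequality is $(s-2)^2$.

For the converse, put $Y=(s-2)Qx/q^2$, so that $\operatorname{div}Y=\|Y\|^2=(s-2)^2/q^2$. Integration by parts gives
$$4\int_{F_a}\|\nabla u\|^2-(s-2)^2\int_{F_a}\frac{u^2}{q^2}=\int_{F_a}\|2\nabla u+uY\|^2.\tag{11}$$
To justify it, replace $q^2$ by $q^2+\varepsilon$ in the tangent field $Y$, and use the local integrability of $q^{-2}$.

Express $x-Qx$ in the basis formed by the $\delta_j$, $j\in a\setminus T$, and a basis of $L$. Let $C$ be the set of $x\in F_a$ for which these coordinates lie in $(0,1)$ and $1<q(x)<2$. This is a bounded Lipschitz domain. Up to a null set, $F_a$ is a disjoint union of cells $2^i(C+z)$, with $i\in\mathbb Z$ and $Qz=0$, and $Y(2^i(x+z))=2^{-i}Y(x)$. Suppose that, for some $\eta>0$,
$$\int_C\|2\nabla u+uY\|^2\ge\eta\int_Cu^2\qquad\text{for all }u\in H^1(C).$$
Rescaling and summing over the cells then shows that (11) is at least $\eta\int_{F_a}u^2/q^2$. Hence $\kappa_a\ge(s-2)^2+\eta$.

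So, if $\kappa_a=(s-2)^2$, there is no such $\eta$. Rellich's Theorem then provides a non-zero $u\in H^1(C)$ with $2\nabla u=-uY$. Since $Y$ is smooth, so is $u$, and $Y=-\nabla\log u^2$ on some ball. The Jacobian $J$ of $Y$ is symmetric there. For $j\in a\setminus T$, we have $J\delta_j=0$ because $Q\delta_j=0$. Also $Jx=-Y$ by homogeneity. Therefore
$$\langle\delta_j,Y\rangle=-\langle\delta_j,Jx\rangle=-\langle J\delta_j,x\rangle=0$$
on the ball. The linear function $\langle\delta_j,Qx\rangle$ then vanishes on $L_a$, which is (10). □

**Example** (*An unbounded improvement*). Let $\ell\ge3$, $T=\{1,\dots,\ell\}$ and $\lambda>0$, and let
$$\Omega=\Big\{(c,z)\in\mathbb R^\ell\times\mathbb R:c_1,\dots,c_\ell\ge0,\ z+\lambda\sum_jc_j\ge0\Big\}.$$
Then $Q(c,z)=(c,-\lambda\sum_jc_j)$, so $q^2\ge(1+\lambda^2)\|c\|^2$ on $\Omega$. For fixed $z$ and $c/\|c\|$, the variable $r=\|c\|$ ranges over a half-line $[r_0,\infty)$. On it,
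$$(\ell-2)\int_{r_0}^\infty u^2r^{\ell-3}\,dr\le-2\int_{r_0}^\infty u\,\partial_ru\;r^{\ell-2}\,dr .$$
By the Cauchy–Schwarz inequality, (7) holds on the interior of $\Omega$ with $V=(\ell-2)^2/\|c\|^2$. So $\kappa_a\ge(1+\lambda^2)(\ell-2)^2$ for $a=\{1,\dots,m\}$, and $\lambda$ is arbitrary.

Such behavior requires obtuse angles between the dual vectors. Recall the constants $K_s$ from (1).

**Theorem 3.** *If $s\ge3$ and $\langle\delta_i,\delta_j\rangle\ge0$ for all $i,j\in a$, then*
$$\kappa_a\le K_s\le\Big[2+\frac4{(s+1)(s-2)}\Big](s-2)^2\le3(s-2)^2 .$$
*Moreover, $K_s/(s-2)^2\to2$ as $s\to\infty$.*

**Proof.** The first step is a matrix scaling, as in Marshall and Olkin (1968). Let the indices run over $a\cap T$. Minimize $\frac12\|\sum_jw_j\delta_j\|^2-\sum_j\log w_j$ over positive $w_j$, and put $\mu=\sum_jw_j\delta_j$. The minimum is attained, and there $w_j\langle\delta_j,\mu\rangle=1$ for each $j$. So $\|\mu\|^2=s$, and the symmetric matrix
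$$A_{ij}=w_iw_j\langle\delta_i,\delta_j\rangle\tag{12}$$
has non-negative entries and unit row sums.

Let $u^2$ be the probability density on $F_a$ proportional to $\exp\{-\langle\mu,x\rangle-\varepsilon\|x-Qx\|\}$, with $u>0$. It exists because $\mu\perp L$ and $\langle\mu,\delta_j\rangle\ge0$ for $j\in a\setminus T$. Then $u\in H^1(F_a)$, and $4\int_{F_a}\|\nabla u\|^2\to\|\mu\|^2=s$ as $\varepsilon\to0$. Under this density, $Qx$ is distributed as $\sum_jw_j\xi_j\delta_j$, whatever the value of $\varepsilon$. So (7) gives
$$\kappa_a\le\frac s{E(\xi'A\xi)^{-1}} .$$
Since $A$ is doubly stochastic, $\xi'A\xi\le\|\xi\|^2$, and therefore $\kappa_a\le K_s$.

Next, $Z=\sum_j\xi_j$ is independent of $\xi/Z$, with $EZ^2=s(s+1)$ and $EZ^{-2}=1/[(s-1)(s-2)]$. Also $E\,\xi'A\xi=s+\operatorname{tr}A$. Jensen's inequality, applied to $\xi'A\xi/Z^2$, gives $E(\xi'A\xi)^{-1}\ge EZ^{-2}\,EZ^2/(s+\operatorname{tr}A)$. Thus
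$$\frac s{E(\xi'A\xi)^{-1}}\le\frac{(s-1)(s-2)(s+\operatorname{tr}A)}{s+1}.\tag{13}$$
The same calculation with $A=I_s$ is the stated bound on $K_s$.

Finally, $s/\|\xi\|^2\to1/2$ by the law of large numbers. This variable is at most $s^2/Z^2$, whose second moment is bounded for $s\ge5$. So $sE\|\xi\|^{-2}\to1/2$, and $K_s/s^2\to2$. □

*Monotone regression.* By (4), Theorem 3 applies to every face with $s\ge3$ in this problem. To show that $K_\ell$ is sharp, each shrunken difference will be grouped with $k-1$ neighboring differences. Mass can be moved within such a group while barely moving $\theta$, so that $q^{-2}$ can in effect be averaged over the group. The next lemma provides the uniformity that this requires.

**Lemma 4.** *Let $\ell,k\ge3$, let $\beta_1,\dots,\beta_\ell$ be independent $\operatorname{beta}(1,k-1)$ variables, and put $W_k=\ell^{-1}E\|\beta\|^{-2}$. For each $\eta>0$ there is a constant $C=C(\ell,k,\eta)$ with the following property. For all $r_1,\dots,r_\ell>0$ and all $v\in C^1(\mathbb R^\ell)$, the vector $c=(r_1\beta_1,\dots,r_\ell\beta_\ell)$ satisfies*
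$$E\frac{v(c)^2}{\|c\|^2}\le(W_k+\eta)\Big(\sum_jr_j^{-2}\Big)Ev(c)^2+C\,E\|\nabla v(c)\|^2 .$$

**Proof.** By the Cauchy–Schwarz inequality, $\|c\|^{-2}\le\sum_jr_j^{-2}\beta_j^2/\|\beta\|^4$. So, by symmetry,
$$E\|c\|^{-2}\le W_k\sum_jr_j^{-2}.\tag{14}$$
The assertion is invariant under scaling, so assume that $\min_jr_j=1$. Then $\sum_jr_j^{-2}\ge1$.

Fix $R\ge1$, and let $E_R$ denote expectation given $\max_jc_j\le R$. Conditionally, the $c_j$ are independent, with non-increasing densities proportional to $(1-x/r_j)^{k-2}$ on $(0,r_j\wedge R)$. Three bounds follow.

First, a comparison of likelihood ratios shows that $c_j$ is conditionally stochastically at least as large as $(r_j\wedge R)\beta_j$ is unconditionally. So (14) gives
$$E_R\|c\|^{-2}\le W_k\sum_j(r_j\wedge R)^{-2}\le W_k(1+\ell R^{-2})\sum_jr_j^{-2}.$$

Second, for a non-increasing density $p$ on $(0,R)$, the Cauchy–Schwarz inequality gives $\int(f-f(0))^2p\le R^2\int(f')^2p$. Applying this in each coordinate, by the Efron–Stein inequality,
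$$E_R(v-\bar v)^2\le R^2E_R\|\nabla v\|^2,\qquad\text{where }\bar v=E_Rv .$$

Third, there is a $C_1=C_1(\ell,k)$ such that
$$E_R[f^2/\|c\|^2]\le C_1E_R[f^2+\|\nabla f\|^2]\qquad\text{for all }f\in C^1(\mathbb R^\ell).$$
Indeed, on the cube $(0,\frac12)^\ell$ the joint density varies by a factor of at most $2^{\ell(k-2)}$, and Hardy's inequality for $H^1$ of the cube applies because $\ell\ge3$. Off the cube, $\|c\|^{-2}\le4$.

Now $v^2\le(1+R^{-1})\bar v^2+(1+R)(v-\bar v)^2$. The three bounds, the last with $f=v-\bar v$, yield
$$E_R\frac{v^2}{\|c\|^2}\le(1+R^{-1})(1+\ell R^{-2})W_k\Big(\sum_jr_j^{-2}\Big)E_Rv^2+C_1(1+R)(1+R^2)E_R\|\nabla v\|^2 .$$
Multiply by the probability of the conditioning event. Off that event, $\|c\|^{-2}\le R^{-2}\sum_jr_j^{-2}$. The lemma follows on taking $R$ large. □

Write $\kappa(n,T)$ for $\kappa_a$ when $\Omega$ is the monotone cone and $a=\{1,\dots,n-1\}$. Then $B_a=F_a$ is the set of strictly increasing vectors.

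**Theorem 4.** *Let $|T|=\ell\ge3$.*

(i) *$\kappa(n,T)=(\ell-2)^2$ if $\ell=n-1$, and $\kappa(n,T)>(\ell-2)^2$ otherwise.*

(ii) *If $T$ is an end set, then*
$$\frac{\kappa(n,T)}{(\ell-2)^2}\le1+\frac{4(1+\log\ell)}{\ell-2}.$$

(iii) *The supremum of $\kappa(n,T)$ over all $n$ and all $T$ of size $\ell$ is $K_\ell$.*

**Proof.** Part (i) follows from Theorem 2, since every $G_{ij}$ is positive.

For (ii), it suffices to bound the trace of the matrix (12). By (4), the sequence $j\mapsto\langle\delta_j,\mu\rangle$, extended by zero at $j=0$ and $j=n$, is concave. For each $i$, it therefore lies above the tent function $j\mapsto\langle\delta_i,\mu\rangle G_{ij}/G_{ii}$. For $i,j\in T$, this says that $w_i\ge w_jG_{ij}/G_{ii}$. Hence
$$1=\sum_{i\in T}w_iw_jG_{ij}\ge A_{jj}\sum_{i\in T}\rho_{ij}^2 .$$
Let $j$ belong to the initial segment of $T$, and let $d$ be an integer with $0\le d<G_{jj}$. Then $j-d\in T$, since $G_{jj}<j$, and
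$$\rho_{j-d,j}^2=\frac{1-d/j}{1+d/(n-j)}\ge1-\frac dj-\frac d{n-j}=1-\frac d{G_{jj}} .$$
The sum over such $d$ is at least $G_{jj}/2$. So $A_{jj}\le2/G_{jj}=2/j+2/(n-j)$, and by symmetry the same holds on the final segment. Thus $\operatorname{tr}A\le\tau:=4(1+\log\ell)$, and (13) gives
$$\kappa(n,T)\le(\ell-2)(\ell+\tau)\frac{\ell-1}{\ell+1}\le(\ell-2)(\ell-2+\tau).$$

For (iii), the upper bound is in Theorem 3. For the lower bound, fix $k\ge3$ and $\eta,\varepsilon>0$. For a large integer $p$, let
$$n=p^{\ell+1},\qquad T=\{p,p^2,\dots,p^\ell\},\qquad I_j=\{p^j,\dots,p^j+k-1\},\quad j=1,\dots,\ell .$$
Put $e_i=\delta_i/\|\delta_i\|$. By (4), if $p$ is large enough, then $\|e_i-e_{i'}\|\le\varepsilon$ for indices in the same group $I_j$, and $0\le\langle e_i,e_{i'}\rangle\le\varepsilon$ for indices in different groups.

Write a point of $F=F_a$ as $x=\sum_ic_ie_i$ plus a constant vector, and define
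$$r_j=\sum_{i\in I_j}c_i,\qquad H=\sum_jr_j^{-2},\qquad Y=\sum_jr_j^{-2}\sum_{i\in I_j}c_ie_i .$$
The field $Y$ is tangent away from its singularities, with $\operatorname{div}Y=(k-2)H$ and $\|Y\|^2\le(1+\ell\varepsilon)H$. Since $k\ge3$, $H$ is locally integrable. Let $u\in C_c^\infty(\mathbb R^n)$. Integration by parts, justified as for (11), gives $(k-2)\int_FHu^2=-2\int_Fu\langle\nabla u,Y\rangle$. By the Cauchy–Schwarz inequality,
$$\int_FHu^2\le\frac{4(1+\ell\varepsilon)}{(k-2)^2}\int_F\|\nabla u\|^2.\tag{15}$$

In each group, change variables to $c_{p^j}$, $r_j$ and the proportions $\omega_i=c_i/(r_j-c_{p^j})$, $i\in I_j\setminus\{p^j\}$. The Jacobian is proportional to $(r_j-c_{p^j})^{k-2}$. So, with all other variables held fixed, Lebesgue measure gives $c=(c_p,\dots,c_{p^\ell})$ the distribution in Lemma 4. With those variables fixed, $x$ is affine in $c$, and
$$\Big\|\frac{\partial x}{\partial c_{p^j}}\Big\|=\Big\|e_{p^j}-\sum_{i\in I_j\setminus\{p^j\}}\omega_ie_i\Big\|\le\varepsilon .$$
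Thus $v(c)=u(x)$ satisfies $\|\nabla v\|^2\le\ell\varepsilon^2\|\nabla u\|^2$. Also $q^2\ge\|c\|^2$, because the $e_i$ have non-negative inner products. Apply Lemma 4, integrate over the other variables, and use (15):
$$\int_F\frac{u^2}{q^2}\le\Big[\frac{(W_k+\eta)(1+\ell\varepsilon)}{(k-2)^2}+\frac{C\ell\varepsilon^2}4\Big]\,4\int_F\|\nabla u\|^2 .$$
So $\kappa(n,T)$ is at least the reciprocal of the bracket. Letting $\varepsilon\to0$ and then $\eta\to0$ shows that the supremum in (iii) is at least $(k-2)^2/W_k$.

The density of $k\beta_j$ is at most $e^{-x/3}$ and converges to $e^{-x}$ as $k\to\infty$. By dominated convergence, $W_k/k^2\to\ell^{-1}E\|\xi\|^{-2}=1/K_\ell$. □

**Remarks.** (1) For means in the interior of $\Omega$, and $n\ge2$, the upper bounds on the gain need only slight protection against false constraints. It is enough that $\hat\theta\in\Omega$ and that $\Delta(\theta)\ge0$ whenever $\|\theta-\Pi\theta\|\le\alpha\|\theta\|$, for some $\alpha>0$. Indeed, if $u$ vanishes near the origin, then the function $U$ in the proof of Theorem 1 is supported in this region for small $\varepsilon$. Such $u$ are dense in $H^1(F_a)$.

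(2) The bounds do not cover estimators that are required to dominate $\tilde\theta$ only on $\Omega$, and the distinction is real. Taking $t=1$ in (5) and (6) gives $\int\Delta U^2\le4\int\|\nabla U\|^2$. If $n\le2$, the right side can be made arbitrarily small with $U=1$ on any given ball, so every safe estimator has $\Delta=0$ almost everywhere. Yet Shao and Strawderman (1996) improve on $\tilde\theta$ for $\theta$ restricted to a half-line.

(3) The estimators that attain $\kappa_a$ are at least as good as $\tilde\theta$ at every $\theta$. Their advantage over the AW estimator, when (10) fails, is asserted only for the limiting gain.

(4) The upper bounds also apply when the variance is unknown and an independent estimator of it is available. At unit variance, averaging over that estimator keeps $\hat\theta$ in $\Omega$ and does not increase its risk. Sharpness is not claimed in that setting.
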